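# Sharp Convergence Rates for Truncated ADMM in Parameter Identification for Elliptic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a boundary friction coefficient in an elliptic variational inequality of the second kind by Tikhonov regularization. The state in the cost functional is replaced by the $n$-th iterate of the alternating direction method of multipliers (ADMM). Mezzan, Ouakrim and Zafrar introduced this scheme and stated that its minimizers converge, without a rate. We prove that the optimal values converge at the rate $1/n$ for every load, observation, penalty parameter and starting point. We characterize the loads for which the regularized coefficient is unique for all observations. They include all loads of one sign, and for them the coefficients converge in $L^2$ at the rate $n^{-1/2}$. An example with smooth data shows that both rates are optimal. For the remaining loads, we prove uniqueness and an algebraic rate for almost every observation. No source condition or strict complementarity is assumed.

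## 1. Introduction

Boundary coefficients that cannot be measured directly occur in frictional contact, corrosion detection and heat exchange. When the boundary law has a threshold, the state solves a variational inequality of the second kind [9]. Each evaluation of a least-squares cost then requires an iterative solver, which must be stopped after finitely many steps.

Mezzan, Ouakrim and Zafrar [15] build this truncation into the inverse problem. They minimize a Tikhonov functional $J_\varepsilon^n$ whose state is the output of $n$ ADMM steps. Their main result [15, Theorem 1] states that the optimal values, minimizers and states converge to those of the exact functional $J_\varepsilon$. Three difficulties stand in the way of a quantitative version. The coefficient changes with $n$, so convergence of ADMM for a fixed coefficient is not enough. The dual of the state problem has a compact Hessian, so the usual linear convergence theory does not apply. Finally, $J_\varepsilon$ is not convex. The compactness argument in [15] yields only subsequences, and convergence to an arbitrary minimizer requires uniqueness.

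Several works address neighbouring questions. Gwinner [12] develops an optimization approach to identification in inequalities of the second kind. Bourdin, Caubet and Jacob de Cordemoy [4] control a Tresca threshold and note that uniqueness of the optimum is not guaranteed. Burman, Knöller, Oksanen and Rupp [5] prove finite element rates for a regularized Tresca law with a finite-dimensional unknown. Franceschi et al. [10] obtain qualitative convergence of truncated bilevel problems when the inner solver converges uniformly. For the solver itself, He and Yuan [13] and Davis and Yin [8] prove nonergodic rates. The results of [8] give a dual objective error $o(1/n)$ under a restriction on the penalty. Bounds of this type lead to the exponent $1/2$ for the state, hence to $1/2$ for the optimal values and, given quadratic growth, to $1/4$ for the coefficients.

This paper doubles the last two exponents, for every penalty, and shows that they cannot be increased. The argument has three ingredients.

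- **Reduction to the multiplier.** The regularized problem amounts to minimizing a strongly convex quadratic over the set $\Lambda$ of attainable boundary fluxes. It is uniquely solvable for all observations exactly when $\Lambda$ is convex. Christof and Wachsmuth [7] found a related hidden convexity in the control of the obstacle problem. The link between uniqueness and convexity goes back to Chebyshev sets [2, 14], and Christof and Hafemeyer [6] applied it to tracking problems.
- **Energy estimates for ADMM.** The dual gap plus a large multiple of the squared residual decreases along the iteration. This follows the monotone and summable sequence technique of [8].
- **An error bound produced by the Tikhonov term.** Near-optimality of a coefficient in the inverse problem forces a Hölder error bound for the dual of its forward problem. At such coefficients the ADMM state converges at the rate $1/n$. Passing from an error bound to a rate is classical [3]. The new point is that the outer minimization supplies the bound.

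Section 2 fixes the setting, and Section 3 treats uniqueness. Section 4 contains the convergence analysis and the main result, Theorem 1. Section 5 proves that the rates are optimal, and Section 6 concludes. The result for almost every observation is proved in Appendix A.

## 2. Formulation of the Forward and Inverse Problems

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Let $\Gamma_0\subset\Gamma$ be relatively open, possibly empty, with relative boundary of surface measure zero. We assume that $\Gamma_f=\Gamma\setminus\Gamma_0$ has positive measure. Set
$$
V=\{v\in H^1(\Omega): v=0\text{ on }\Gamma_0\},\qquad a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv)\,dx,\qquad \|v\|_V^2=a(v,v).
$$
The norm and inner product of $H=L^2(\Gamma_f)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\tau:V\to H$ is the trace. We write $v^\pm=\max(\pm v,0)$.

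### 2.1 The Direct Problem and Its Dual

Let $f\in L^2(\Omega)$ and $0\le g\in H$.

**Problem $(PV)$.** *Find $u_g\in V$ such that*
$$
a(u_g,v-u_g)+\langle g,|\tau v|-|\tau u_g|\rangle\ge\int_\Omega f(v-u_g)\,dx\qquad\forall v\in V.
$$

This problem has a unique solution [9], whose trace we denote by $y_g$. For $g=0$ we write $u^f$ and $y^f$.

Define $U:H\to V$ by $a(U\mu,v)=\langle\mu,\tau v\rangle$ for all $v\in V$, and put $K=\tau U$ and $\kappa=\|K\|$. Since $\tau$ is compact with dense range, $U$ and $K$ are compact and injective. Moreover, $K$ is self-adjoint and
$$
\|U\mu\|_V^2=\langle K\mu,\mu\rangle\le\kappa\|\mu\|^2,\qquad \|\tau v\|^2\le\kappa\|v\|_V^2 .
$$
Testing with $(U\mu)^-$ shows that $\mu\ge0$ implies $U\mu\ge0$.

The dual problem is to minimize
$$
h(\mu)=\tfrac12\langle K\mu,\mu\rangle-\langle y^f,\mu\rangle\quad\text{over}\quad B_g=\{\mu\in H:|\mu|\le g\}.
$$
Its unique solution $\lambda=\lambda_g$ is characterized by
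$$
|\lambda|\le g,\qquad \lambda y=g|y|\quad\text{a.e. on }\Gamma_f,\qquad\text{where } y=y^f-K\lambda. \tag{2.1}
$$
These conditions show that $u^f-U\lambda_g$ solves $(PV)$, so $u_g=u^f-U\lambda_g$. The dual gap is
$$
G_g(\mu):=h(\mu)-h(\lambda_g)=\tfrac12\|U(\mu-\lambda_g)\|_V^2+\langle y_g,\lambda_g-\mu\rangle . \tag{2.2}
$$
Both terms on the right are nonnegative for $\mu\in B_g$.

### 2.2 The Regularized Inverse Problem

Fix an observation $u_d\in H$ and numbers $\varepsilon,g_0>0$. Let
$$
F=\{g\in H: g\ge0,\ \|g\|\le g_0\}.
$$

**Problem $(IP)_\varepsilon$.** *Minimize over $F$ the functional*
$$
J_\varepsilon(g)=\tfrac12\|y_g-u_d\|^2+\tfrac\varepsilon2\|g\|^2 .
$$

We write $m=\inf_FJ_\varepsilon$ and $\eta(g)=J_\varepsilon(g)-m$.

In [15] the coefficients are also positive and belong to $H^1(\Gamma_f)$, with no bound on that norm. The set $F$ is the closure of this class in $H$. All cost functionals below are continuous on $F$, so the infima agree, and every minimizer in the sense of [15] is a minimizer over $F$.

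**Proposition 1.** *The map $g\mapsto u_g$ is sequentially continuous from $F$, with the weak topology, to $V$. Every minimizing sequence of $(IP)_\varepsilon$ has a subsequence converging strongly in $H$ to a solution.*

*Proof.* Let $g_j\rightharpoonup g$. Along a subsequence, $\lambda_{g_j}\rightharpoonup\lambda$. Then $u_{g_j}\to u^f-U\lambda$ in $V$ and $y_{g_j}\to y=y^f-K\lambda$ in $H$. The relations $g_j\pm\lambda_{g_j}\ge0$ and $\langle\lambda_{g_j},y_{g_j}\rangle=\langle g_j,|y_{g_j}|\rangle$ pass to the limit and give (2.1). Thus $\lambda=\lambda_g$, and the whole sequence of states converges.

A minimizing sequence has a subsequence with $g_j\rightharpoonup g\in F$. The misfit terms converge, so $J_\varepsilon(g)=m$ by weak lower semicontinuity of the norm. Hence $\|g_j\|\to\|g\|$, and the convergence is strong. ∎

## 3. Uniqueness of the Regularized Coefficient

Introduce
$$
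\Lambda=\{\mu\in H:\|\mu\|\le g_0,\ \mu\,(y^f-K\mu)\ge0\text{ a.e.}\},\qquad Q(\mu)=\tfrac12\|y^f-K\mu-u_d\|^2+\tfrac\varepsilon2\|\mu\|^2 .
$$
By (2.1), $\lambda_g\in\Lambda$ for $g\in F$, and $\lambda_{|\mu|}=\mu$ for $\mu\in\Lambda$. Since $|\lambda_g|\le g$,
$$
J_\varepsilon(g)=Q(\lambda_g)+\tfrac\varepsilon2\big(\|g\|^2-\|\lambda_g\|^2\big)\ge Q(\lambda_g)+\tfrac\varepsilon2\big\|g-|\lambda_g|\big\|^2 . \tag{3.1}
$$
Therefore $m=\min_\Lambda Q$, and $\mu\mapsto|\mu|$ maps the minimizers of $Q$ on $\Lambda$ bijectively onto the solutions of $(IP)_\varepsilon$.

To vary the observation, let $R$ denote $Q$ with $u_d=0$, and set
$$
\omega(p)=\max_{\mu\in\Lambda}\{-\langle p,K\mu\rangle-R(\mu)\},\qquad p\in H. \tag{3.2}
$$
The maximizers are the minimizers of $Q$ on $\Lambda$ for $u_d=p$. The function $\omega$ is convex, and
$$
|\omega(p)-\omega(p')|\le g_0\|K(p-p')\|. \tag{3.3}
$$

**Proposition 2.**

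(a) *Problem $(IP)_\varepsilon$ has a unique solution $g^*$ for every $u_d\in H$ if and only if $\Lambda$ is convex. In that case, with $u^*=u_{g^*}$,*
$$
\|g-g^*\|^2\le\frac4\varepsilon\,\eta(g),\qquad \|u_g-u^*\|_V^2\le\frac{2\kappa}\varepsilon\,\eta(g)\qquad\forall g\in F. \tag{3.4}
$$

(b) *Suppose that some $\bar u\in H_0^1(\Omega)$ satisfies*
$$
a(\bar u,v)\le\int_\Omega fv\,dx\qquad\text{for all }0\le v\in V. \tag{3.5}
$$
*Then $y_g\ge0$ for all $g\in F$, and $\Lambda$ is convex. In particular, $\Lambda$ is convex if $f\ge0$ and, by symmetry, if $f\le0$.*

(c) *If $y^f$ takes both signs on a connected set $\Sigma\subset\Gamma_f$ that is open in $\Gamma$, then $\Lambda$ is not convex.*

*Proof.* (a) If $\Lambda$ is convex, $Q$ has a unique minimizer $\lambda^*$ on it, and $Q(\mu)-m\ge\frac\varepsilon2\|\mu-\lambda^*\|^2$ for $\mu\in\Lambda$. By (3.1),
$$
\eta(g)\ge\tfrac\varepsilon2\|\lambda_g-\lambda^*\|^2+\tfrac\varepsilon2\big\|g-|\lambda_g|\big\|^2 .
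$$
Since $g^*=|\lambda^*|$, this gives (3.4).

Conversely, suppose that (3.2) has a unique maximizer $\lambda(p)$ for every $p$. If $p_j\to p$, the solutions for the observations $p_j$ form a minimizing sequence for the observation $p$. By Proposition 1, $p\mapsto-K\lambda(p)$ is therefore continuous. It is a selection of $\partial\omega$, so $\omega$ is differentiable with this gradient.

Let $\bar\mu$ be a convex combination of elements of $\Lambda$. Then $\omega(p)+\langle p,K\bar\mu\rangle\ge-\sup_\Lambda R$ for all $p$. For $t>0$, let $p_t$ minimize $\omega(p)+\langle p,K\bar\mu\rangle+\frac t2\|p\|^2$. Comparison with $p=0$ bounds $t\|p_t\|^2$ independently of $t$. Thus
$$
K\lambda(p_t)=K\bar\mu+tp_t\to K\bar\mu\qquad(t\to0).
$$
The set $K\Lambda=\{y^f-y_g:g\in F\}$ is compact by Proposition 1, and $K$ is injective. Hence $\bar\mu\in\Lambda$.

(b) Let $\lambda$ minimize $h$ over $\{0\le\mu\le g\}$, and put $u=u^f-U\lambda$ and $y=\tau u$. Optimality gives $\lambda y=gy^+$, so $\lambda y^-=0$. The function $v=(u-\bar u)^-$ has trace $y^-$, and
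$$
-\|v\|_V^2=a(u-\bar u,v)=\int_\Omega fv\,dx-a(\bar u,v)\ge0 .
$$
Thus $y\ge0$, and $\lambda=\lambda_g$ by (2.1). It follows that $\Lambda=\{\mu\ge0:K\mu\le y^f,\ \|\mu\|\le g_0\}$, which is convex. For $f\ge0$, take $\bar u=0$.

(c) Near a point where the homogeneous Neumann condition holds, bi-Lipschitz flattening and even reflection give a uniformly elliptic equation with bounded coefficients. Its solutions with $L^2$ right-hand side are continuous, since $N\le3$, and its nonnegative homogeneous solutions satisfy Harnack's inequality [11, Theorems 8.20 and 8.22]. In particular, $y^f$ is continuous on $\Sigma$. It has a zero $x_0\in\Sigma$ in the closure of $P=\Sigma\cap\{y^f>0\}$.

Choose $A\subset P$ of positive measure on which $y^f\ge c>0$ and $K1$ is bounded. The set $A$ stays away from $x_0$. The function $U1_A$ is nonnegative and nonzero, so Harnack's inequality bounds $K1_A$ below by a positive constant near $x_0$. Since also $K1_A\le K1$, for small $t>0$ the function $y^f-tK1_A$ is positive on $A$ and negative near $x_0$.

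We can thus choose $A'\subset P$ of positive measure and $c'>0$ such that, on $A'$, the function $K1$ is bounded, $y^f\ge c'$ and $y^f-tK1_A\le-c'$. For small $s>0$, the function $\mu=t1_A-s1_{A'}$ belongs to $\Lambda$. For small $\theta>0$, we have $\theta\mu<0<y^f-\theta K\mu$ on $A'$, so $\theta\mu\notin\Lambda$. Since $0\in\Lambda$, the set is not convex. ∎

Part (c) applies to the benchmark load in [15, Section 5.2]. There $u^f$ is a nonzero function of $x_1$ alone, odd about $x_1=1/2$. For that load, some observations give more than one minimizer in $F$.

Such observations are exceptional. Let $(e_k)$ be an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_1\ge\kappa_2\ge\dots>0$. With independent standard normal variables $\xi_k$, define
$$
\xi=\sum_{k\ge1}\sigma_k\xi_ke_k,\qquad\sigma_k=\frac1{\sqrt k\,\log(k+1)} .
$$
This is an $H$-valued Gaussian variable because $\sum\sigma_k^2<\infty$.

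**Proposition 3.** *For every $f\in L^2(\Omega)$ there is a Borel set $\mathcal D\subset H$ such that $\mathbb P(p+\sigma\xi\in\mathcal D)=1$ for all $p\in H$ and $\sigma>0$, and with the following property. For $u_d\in\mathcal D$, Problem $(IP)_\varepsilon$ has a unique solution $g^*$, and there is $C$ such that*
$$
\|g-g^*\|^2+\|u_g-u^*\|_V\le C\,\zeta^{1/(N+1)}|\log\zeta|^3\qquad\text{whenever } g\in F,\ \ 0<\zeta\le\tfrac12,\ \ \eta(g)\le\zeta .
$$

The proof is in Appendix A. Almost sure uniqueness alone follows from the classical differentiability theory of Lipschitz functions [1] applied to $\omega$. The growth estimate is what produces a rate.

## 4. ADMM Iteration, Error Bound, and Convergence Analysis

Fix a penalty $\rho>0$ and a starting pair $(\phi^0,\lambda^0)\in H^2$. Constants $C$ may depend on these and on the data of $(IP)_\varepsilon$. They never depend on $g\in F$ or on the iteration index.

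### 4.1 The ADMM Steps

Let $P_gz=\max(-g,\min(g,z))$. The iteration of [15, Section 4.2] consists of a Robin problem, a soft thresholding and a multiplier update. With $y^k=\tau u^k$, it reads, for $k\ge0$,
$$
\begin{aligned}
u^{k+1}&=u^f-U\big(\lambda^k+\rho(y^{k+1}-\phi^k)\big),& z^{k+1}&=\lambda^k+\rho y^{k+1},\\
\lambda^{k+1}&=P_gz^{k+1},&\rho\phi^{k+1}&=z^{k+1}-\lambda^{k+1}.
\end{aligned}\tag{4.1}
$$
By (2.1), $(u,\phi,\lambda)=(u_g,y_g,\lambda_g)$ is stationary, with $z_g=\lambda_g+\rho y_g$.

For $k\ge1$, define the residuals $r^k=\lambda^k-\lambda^{k-1}$ and $s^k=\rho(\phi^k-\phi^{k-1})$. Then
$$
|\lambda^k|\le g,\qquad\lambda^k\phi^k=g|\phi^k|,\qquad u^k=u^f-U(\lambda^k+s^k),\qquad y^k=\phi^k+r^k/\rho . \tag{4.2}
$$
In particular,
$$
\langle\phi^k,\lambda^k-\mu\rangle\ge0\qquad\forall\mu\in B_g, \tag{4.3}
$$
and hence $\langle r^{k+1},s^{k+1}\rangle\ge0$. For $k\ge1$, the increment $w^k=z^{k+1}-z^k$ satisfies
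$$
w^k=r^{k+1}+s^{k+1}=\rho(y^{k+1}-\phi^k),\qquad u^{k+1}=u^f-U(\lambda^k+w^k). \tag{4.4}
$$

### 4.2 The Approximate Inverse Problems

We add a subscript to show the dependence of the iterates on $g$, and set
$$
J_\varepsilon^n(g)=\tfrac12\|y_g^n-u_d\|^2+\tfrac\varepsilon2\|g\|^2,\qquad m_n=\inf_FJ_\varepsilon^n .
$$
The map $g\mapsto P_gz$ is not weakly continuous in general, so we do not assume that this infimum is attained.

**Problem $(IP)_\varepsilon^n$.** *Find $g_n\in F$ such that $J_\varepsilon^n(g_n)\le m_n+1/n$.*

Solutions always exist, and they include every exact minimizer.

### 4.3 Energy Estimates for the Iteration

For $k\ge1$, put
$$
E_k=\|z^k-z_g\|^2,\qquad D_k=\|w^k\|^2,\qquad\Phi_k=G_g(\lambda^k)+\gamma D_k,\qquad\gamma=\frac{(2+\rho\kappa)(1+\rho^2\kappa^2)}{2\rho}.
$$

**Lemma 1.** *For all $g\in F$ and $k\ge1$,*
$$
D_{k+1}\le D_k\le4\rho(\Phi_k-\Phi_{k+1}),\qquad\Phi_k\le C(E_k-E_{k+1}), \tag{4.5}
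$$
$$
\|u^{k+1}-u_g\|_V^2\le C\Phi_k,\qquad E_k\le2\|\lambda^k-\lambda_g\|^2+C\Phi_k . \tag{4.6}
$$

*Proof.* Apply one step of (4.1) to two pairs $(\phi,\lambda)$, and let $z=\lambda+\rho\phi$. Denote differences between the two by $\delta$ and updated quantities by $+$. Then
$$
\delta z^+=\delta\lambda+\rho\,\delta y^+,\qquad\delta w:=\delta z^+-\delta z=\rho(\delta y^+-\delta\phi),\qquad\delta u^+=-U(\delta\lambda+\delta w).
$$
Consequently,
$$
\langle\delta z^+,\delta w\rangle=\rho\langle\delta\lambda+\delta w,\delta y^+\rangle-\rho\langle\delta\lambda,\delta\phi\rangle=-\rho\|\delta u^+\|_V^2-\rho\langle\delta\lambda,\delta\phi\rangle,
$$
which gives the standard identity
$$
\|\delta z\|^2-\|\delta z^+\|^2=\|\delta w\|^2+2\rho\|\delta u^+\|_V^2+2\rho\langle\delta\lambda,\delta\phi\rangle. \tag{4.7}
$$

First compare the $k$-th iterate with the stationary point. By (4.3),
$$
E_k-E_{k+1}\ge D_k+2\rho\|u^{k+1}-u_g\|_V^2+2\rho\langle y_g,\lambda_g-\lambda^k\rangle .
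$$
By (4.4), $U(\lambda^k-\lambda_g)=u_g-u^{k+1}-Uw^k$. Together with (2.2), these two relations give $\Phi_k\le C(E_k-E_{k+1})$ and the first estimate in (4.6). The second estimate in (4.6) follows from
$$
z^k-z_g=(\lambda^k-\lambda_g)+\rho(y^{k+1}-y_g)-w^k .
$$

Next compare the iterates $k+1$ and $k$, and write $r=r^{k+1}$, $s=s^{k+1}$. The left side of (4.7) is $D_k-D_{k+1}$, and its last term is $2\langle r,s\rangle\ge0$. Since $s=\rho\,\delta y^+-\delta w$,
$$
\|s\|^2\le2\rho^2\kappa\|\delta u^+\|_V^2+2\|\delta w\|^2\le(2+\rho\kappa)(D_k-D_{k+1}). \tag{4.8}
$$
In particular, $D_{k+1}\le D_k$.

By (4.2), $\nabla h(\lambda^{k+1})=-\phi^{k+1}-r/\rho-Ks$. Convexity of $h$, (4.3) and $D_k\le2\|r\|^2+2\|s\|^2$ yield
$$
h(\lambda^{k+1})-h(\lambda^k)\le-\frac{\|r\|^2}\rho+\kappa\|r\|\|s\|\le-\frac{\|r\|^2}{2\rho}+\frac{\rho\kappa^2}2\|s\|^2\le-\frac{D_k}{4\rho}+\frac{1+\rho^2\kappa^2}{2\rho}\|s\|^2 .
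$$
Inserting (4.8) gives $\Phi_{k+1}\le\Phi_k-D_k/(4\rho)$. ∎

The sequences $E_k$, $\Phi_k$ and $D_k$ are thus nonincreasing. Summing (4.5) over $k,\dots,2k-1$ and over $2k,\dots,3k-1$ gives
$$
\Phi_{2k}\le\frac{CE_k}k,\qquad D_{3k}\le\frac{4\rho\,\Phi_{2k}}k\le\frac{CE_k}{k^2}. \tag{4.9}
$$
The elements $u^1$ and $z^1$ do not depend on $g$, and $z_g$ is bounded on $F$. Hence $E_k$, $\Phi_k$ and all iterates are bounded uniformly in $k$ and $g$.

### 4.4 An Error Bound from the Tikhonov Term

The estimates so far give $\|u_g^n-u_g\|_V\le Cn^{-1/2}$. To improve on this we need decay of $E_k$, which comes from the following lemma.

**Lemma 2.** *For all $g\in F$ and $\mu\in B_g$,*
$$
\frac\varepsilon8\|\mu-\lambda_g\|^2\le\eta(g)+C\sqrt{G_g(\mu)} .
$$

*Proof.* Let $\bar\mu=(\mu+\lambda_g)/2$ and $\hat g=|\bar\mu|$. Since $\hat g\le g$, we have $\hat g\in F$ and $B_{\hat g}\subset B_g$. The element $\lambda_{\hat g}$ minimizes $h$ over $B_{\hat g}$, which contains $\bar\mu$. By (2.2) and convexity,
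$$
\tfrac12\|u_{\hat g}-u_g\|_V^2\le G_g(\lambda_{\hat g})\le G_g(\bar\mu)\le\tfrac12G_g(\mu).
$$
The parallelogram identity gives
$$
\|\hat g\|^2=\tfrac12\|\mu\|^2+\tfrac12\|\lambda_g\|^2-\tfrac14\|\mu-\lambda_g\|^2\le\|g\|^2-\tfrac14\|\mu-\lambda_g\|^2 .
$$
The misfit is Lipschitz on bounded subsets of $V$. Therefore
$$
m\le J_\varepsilon(\hat g)\le J_\varepsilon(g)+C\sqrt{G_g(\mu)}-\tfrac\varepsilon8\|\mu-\lambda_g\|^2 .\qquad∎
$$

**Proposition 4.** *For all $g\in F$ and $n\ge1$,*
$$
\|u_g^n-u_g\|_V^2+n\big(\|r^n\|^2+\|s^n\|^2\big)\le\frac Cn\Big(\eta(g)+\frac1n\Big), \tag{4.10}
$$
$$
|J_\varepsilon^n(g)-J_\varepsilon(g)|\le\frac12\eta(g)+\frac Cn . \tag{4.11}
$$

*Proof.* Apply Lemma 2 with $\mu=\lambda^k$. By (4.6) and the boundedness of $\Phi_k$,
$$
E_k\le C_1\big(\eta(g)+\sqrt{\Phi_k}\big).
$$
The sequence $x_k=E_k-C_1\eta(g)$ is nonincreasing. Suppose $x_k>0$ for some $k\ge2$. For $1\le j<k$, (4.5) gives $x_j^2\le C_1^2\Phi_j\le C_2(x_j-x_{j+1})$, so
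$$
\frac1{x_{j+1}}-\frac1{x_j}\ge\frac{x_j-x_{j+1}}{x_j^2}\ge\frac1{C_2}.
$$
Thus $x_k\le C_2/(k-1)$. Whatever the sign of $x_k$, we conclude that
$$
E_k\le C\big(\eta(g)+1/k\big)\qquad(k\ge1).
$$

For $n\ge4$, insert this in (4.9) with $k=\lfloor(n-1)/3\rfloor$. Estimate (4.10) follows because
$$
\|u_g^n-u_g\|_V^2\le C\Phi_{n-1}\le C\Phi_{2k},\qquad\|r^n\|^2+\|s^n\|^2\le D_{n-1}\le D_{3k}.
$$
For $n\le3$ it follows from boundedness. Finally,
$$
|J_\varepsilon^n(g)-J_\varepsilon(g)|\le C\|u_g^n-u_g\|_V\le C\sqrt{\eta(g)/n}+C/n,
$$
and Young's inequality gives (4.11). ∎

### 4.5 Convergence Rates of the Approximate Minimizers

**Theorem 1.** *Let $f\in L^2(\Omega)$, $u_d\in H$, $\varepsilon,\rho>0$ and $(\phi^0,\lambda^0)\in H^2$ be arbitrary. Let $g_n$ be any solution of $(IP)_\varepsilon^n$, and set $u_n=u_{g_n}^n$.*

(i) *For all $n\ge1$,*
$$
|m_n-m|\le\frac Cn,\qquad0\le J_\varepsilon(g_n)-m\le\frac Cn,\qquad\|u_n-u_{g_n}\|_V\le\frac Cn .
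$$
*The distance in $H\times V$ from $(g_n,u_n)$ to the set of optimal pairs of $(IP)_\varepsilon$ tends to zero.*

(ii) *Suppose that $(IP)_\varepsilon$ is uniquely solvable for every observation, or equivalently that $\Lambda$ is convex. This holds in particular if $f$ has one sign. Then*
$$
\|g_n-g^*\|+\|u_n-u^*\|_V\le\frac C{\sqrt n}.
$$

(iii) *For any $f$, if $u_d$ belongs to the set $\mathcal D$ of Proposition 3, then $g^*$ is unique and, for $n\ge2$,*
$$
\|g_n-g^*\|^2+\|u_n-u^*\|_V\le C\,n^{-1/(N+1)}(\log n)^3 .
$$

*Proof.* By (4.11), every $g\in F$ satisfies
$$
\tfrac12\eta(g)-C/n\le J_\varepsilon^n(g)-m\le\tfrac32\eta(g)+C/n. \tag{4.12}
$$
Taking infima gives $|m_n-m|\le C/n$. The left inequality at $g=g_n$ then gives $\eta(g_n)\le C/n$, and (4.10) gives $\|u_n-u_{g_n}\|_V\le C/n$. Since $(g_n)$ is a minimizing sequence for $J_\varepsilon$, Proposition 1 completes the proof of (i).

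Parts (ii) and (iii) follow by inserting $\eta(g_n)\le C/n$ in (3.4) and in Proposition 3, respectively, and using $\|u_n-u^*\|_V\le\|u_{g_n}-u^*\|_V+C/n$. ∎

## 5. Benchmark Problem and Optimality of the Rates

### 5.1 A Radially Symmetric Benchmark

Let $\Omega=\{1<|x|<2\}$, $\Gamma_0=\emptyset$ and $\Gamma_i=\{|x|=i\}$ for $i=1,2$. Set
$$
\bar u=(|x|-1)(2-|x|)^2,\qquad f=-\Delta\bar u+\bar u,\qquad b=1_{\Gamma_1},\qquad\phi^0=\lambda^0=0,
$$
and take $g_0>\|b\|$. On $\Gamma$ we have $\bar u=0$ and $\partial_\nu\bar u=-b$. Hence $u^f=\bar u+Ub$, $y^f=Kb$, and (3.5) holds.

By rotational symmetry, $K$ preserves the functions that are constant on each sphere. Let $K_{ij}$ be the value of $K1_{\Gamma_j}$ on $\Gamma_i$. Since $K$ is positive definite, $K_{11}$, $K_{22}$ and $\det(K_{ij})$ are positive. The off-diagonal entries are nonnegative. If one of them vanished, the radial solution $U1_{\Gamma_j}$ would have zero Cauchy data on the other sphere and would vanish identically. So all entries are positive.

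Let $q$ be constant on each sphere with $Kq=b$, and choose
$$
u_d=-\varepsilon q-T1_{\Gamma_2},\qquad T\ge0 .
$$
By (2.1), $\lambda_g=b$ and $y_g=0$ whenever $g\ge b$. For $\mu\in H$ and $y=K(b-\mu)$, we have $\langle q,y\rangle=\langle b,b-\mu\rangle$. Expanding the squares gives
$$
\tfrac12\|y-u_d\|^2+\tfrac\varepsilon2\|g\|^2-J_\varepsilon(b)=\tfrac12\|y\|^2+\tfrac\varepsilon2\|g-b\|^2+\varepsilon\langle b,g-\mu\rangle+T\int_{\Gamma_2}y\,ds. \tag{5.1}
$$
For $\mu=\lambda_g$, every term on the right is nonnegative by Proposition 2(b). Thus $g^*=b$ for every $T\ge0$.

### 5.2 Lower Bounds

Exact states are nonnegative on $\Gamma_2$, but truncated states need not be. We exploit this with a finely distributed coefficient of the kind used in homogenization.

**Theorem 2.** *For all $\varepsilon,\rho>0$ there are $T,c>0$ such that, for all large $n$, every solution $g_n$ of $(IP)_\varepsilon^n$ in this benchmark satisfies*
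$$
m-m_n\ge\frac cn,\qquad J_\varepsilon(g_n)-m\ge\frac cn,\qquad\|u_n-u_{g_n}\|_V\ge\frac cn,\qquad\|g_n-g^*\|\ge\frac c{\sqrt n}.
$$

*Proof.* *A limiting recursion.* Let $L>0$ and $\theta\in(0,1)$, to be chosen below. Take sets $A_j\subset\Gamma_2$ with $|A_j|=\theta|\Gamma_2|$ and $1_{A_j}\rightharpoonup\theta1_{\Gamma_2}$. For instance, select a fraction $\theta$ of each cell in partitions whose mesh tends to zero. Run (4.1) with $g=b+L1_{A_j}$. For this coefficient, $z_g=b$ and $y_g=0$.

Fix $k$. Up to errors tending to zero in $H$ as $j\to\infty$, the function $y^k$ is constant on each sphere, and $\lambda^k,\phi^k$ are constant on each of $\Gamma_1$, $A_j$ and $\Gamma_2\setminus A_j$, with values independent of $j$. This follows by induction. Indeed,
$$
y^{k+1}=(I+\rho K)^{-1}K(b-\lambda^k+\rho\phi^k)
$$
is the image of a weakly convergent sequence under a compact operator, and the other updates are pointwise and Lipschitz.

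Denote the limiting values by $y_i^k$ on $\Gamma_i$ and by $\lambda_1^k,\phi_1^k$ on $\Gamma_1$. Let $\ell^k$ be the limiting value of $\lambda^k$ on $A_j$, and note that $\lambda^k=0$ on $\Gamma_2\setminus A_j$. Put $x^k=1-\lambda_1^k\ge0$, and let $\pi^k$ be the limiting value of $\rho^2K\phi^k$ on $\Gamma_2$. Then $\ell^0=\pi^0=0$, and (4.1)–(4.2) give
$$
\rho y_2^k=\rho K_{21}x^k-\rho K_{22}\theta\ell^k-\pi^k+\pi^{k-1},\qquad L\ge\ell^k\ge\min\{L,\ \ell^{k-1}+\rho y_2^k\}. \tag{5.2}
$$

The function $z^1=b-(I+\rho K)^{-1}b$ does not depend on $g$. Its value on $\Gamma_1$ is less than $1$, because $\langle(I+\rho K)^{-1}b,b\rangle>0$. Thus $\alpha:=\rho K_{21}x^1$ is positive and independent of $L$ and $\theta$. Since $I-P_g$ is nonexpansive and $E_k$ is nonincreasing,
$$
\rho\|\phi^k\|\le\|z^k-b\|\le\|z^1-b\|.
$$
Hence $|\pi^k|\le\beta$ with $\beta$ independent of $k$, $L$ and $\theta$.

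*Persistence of the multiplier.* Choose
$$
L=\alpha+\beta,\qquad\theta=\frac\alpha{2\rho K_{22}Ln}.
$$
For large $n$, we have $\theta<1$ and $g\in F$, with $\eta(g)=\frac\varepsilon2L^2\theta|\Gamma_2|\le C/n$. By (5.2),
$$
\ell^k+\pi^k\ge\min\Big\{\alpha,\ \ell^{k-1}+\pi^{k-1}+\rho K_{21}x^k-\frac\alpha{2n}\Big\}.
$$
Induction gives $\ell^k+\pi^k\ge\alpha-k\alpha/(2n)$ for $k\ge1$.

The iterates do not depend on $T$, so we may apply (4.10) with $T=0$. With constants independent of $j$ and $T$,
$$
\|y^n\|+\|\phi^n\|\le C/n,\qquad\|r^n\|+\|s^n\|\le Cn^{-3/2}.
$$
Therefore $\pi^n=O(1/n)$, and $\ell^n\ge\alpha/4$ for large $n$.

*The optimal value.* By (4.2),
$$
y_i^n=K_{i1}x^n-K_{i2}\theta\ell^n+O(n^{-3/2}),\qquad i=1,2 .
$$
If $x^n>0$, then $\phi_1^n\le0$, so $y_1^n\le Cn^{-3/2}$. It follows that $K_{11}x^n\le K_{12}\theta\ell^n+Cn^{-3/2}$, and this also holds if $x^n=0$. Hence, for large $n$,
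$$
y_2^n\le-\frac{\det(K_{ij})}{K_{11}}\,\theta\ell^n+Cn^{-3/2}\le-\frac{c_1}n ,\qquad c_1>0.
$$
By (5.1), $J_\varepsilon^n(g)-m$ equals its value for $T=0$ plus $T\int_{\Gamma_2}y^n\,ds$. The value for $T=0$ is at most $C/n$ by (4.12). Letting $j\to\infty$, we obtain
$$
m_n-m\le\big(C-c_1T|\Gamma_2|\big)/n,
$$
where $C$ and $c_1$ are independent of $T$. Fix $T$ so that the right side is at most $-2/n$.

*The minimizers.* Now let the iterates be those of a solution $g_n$. Then $J_\varepsilon^n(g_n)-m\le-1/n$. By Theorem 1 and (4.10), $\|r^n\|+\|s^n\|\le Cn^{-3/2}$. Identity (5.1) with $\mu=\lambda^n+s^n$, together with $\lambda^n\le g_n$, gives
$$
-\frac1n\ge-\varepsilon\langle b,s^n\rangle-T\int_{\Gamma_2}(y^n)^-\,ds .
$$
Thus $\|(y^n)^-\|\ge c/n$ for large $n$. Since $y_{g_n}\ge0$, this proves the bound on $\|u_n-u_{g_n}\|_V$.

Test $u_n-\bar u=U(b-\lambda^n-s^n)$ with $v=(u_n-\bar u)^-$ to get
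$$
\kappa^{-1}\|(y^n)^-\|^2\le\|v\|_V^2=\langle\lambda^n-b+s^n,(y^n)^-\rangle .
$$
Where $\lambda^n>b$, (4.2) gives $\phi^n\ge0$, hence $(y^n)^-\le|r^n|/\rho$, and also $\lambda^n-b\le g_n-b$. Therefore
$$
\kappa^{-1}\|(y^n)^-\|^2\le\rho^{-1}\|g_n-b\|\,\|r^n\|+\|s^n\|\,\|(y^n)^-\| .
$$
For large $n$ the last term can be absorbed on the left. This leaves $n^{-2}\le Cn^{-3/2}\|g_n-b\|$, which is the bound on $\|g_n-g^*\|$. The bound on $J_\varepsilon(g_n)-m$ follows from (3.4). ∎

## 6. Conclusion

Stopping ADMM after $n$ steps changes the optimal Tikhonov value by $O(1/n)$, for all data. When the load guarantees uniqueness for every observation, the reconstructed coefficient changes by $O(n^{-1/2})$. Both orders are attained with smooth data and a zero starting pair. For the other loads, the whole sequence converges at an algebraic rate for almost every observation. We do not claim optimality for the state rate in Theorem 1(ii) or for the exponents in Theorem 1(iii).

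## Appendix A. Hölder Growth for Almost Every Observation

**Lemma 3.** *If $g_1,g_2\in F$ satisfy $\eta(g_i)\le\zeta$, then*
$$
\|g_1-g_2\|^2+\|\lambda_{g_1}-\lambda_{g_2}\|^2\le C\big(\zeta+\|u_{g_1}-u_{g_2}\|_V\big).
$$

*Proof.* Write $u_i,y_i,\lambda_i$ for the quantities associated with $g_i$, and let $X=\|u_1-u_2\|_V$. Set
$$
\bar\lambda=\tfrac12(\lambda_1+\lambda_2),\qquad\hat g=|\bar\lambda|\in F,\qquad e=u_{\hat g}-\tfrac12(u_1+u_2)=U(\bar\lambda-\lambda_{\hat g}),\qquad\psi=\tfrac12|u_1-u_2| .
$$
Let $v=(e-\psi)^+$. Where $\tau v>0$, we have $y_{\hat g}>\max(y_1,y_2)$. At such a point, either $y_{\hat g}>0$ and $\lambda_{\hat g}=|\bar\lambda|$, or $y_1,y_2<0$ and $\bar\lambda=-\hat g$. In both cases $\lambda_{\hat g}\ge\bar\lambda$. Thus $a(e,v)\le0$, and
$$
\|v\|_V^2=a(e-\psi,v)\le\|\psi\|_V\|v\|_V=\tfrac12X\|v\|_V .
$$
The same bound holds for $(-e-\psi)^+$ by symmetry. Since $|e|\le\psi+(e-\psi)^++(-e-\psi)^+$, we obtain $\|\tau e\|\le\frac32\sqrt\kappa\,X$. By strong convexity of $Q$ and (3.1),
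$$
m\le J_\varepsilon(\hat g)\le Q(\bar\lambda)+CX\le m+\zeta-\tfrac\varepsilon8\|\lambda_1-\lambda_2\|^2+CX .
$$
Finally, (3.1) gives $\|g_i-|\lambda_i|\|^2\le2\zeta/\varepsilon$, which yields the bound on $\|g_1-g_2\|$. ∎

We also use the standard estimate
$$
\kappa_k\le Ck^{-1/(N-1)}. \tag{A.1}
$$
Indeed, $\sqrt{\kappa_k}$ is the $k$-th singular value of $\tau$, which factors through $H^{1/2}(\Gamma)$. Averaging over cubes of side $\delta$ in finitely many Lipschitz charts approximates the embedding $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ with rank $O(\delta^{1-N})$ and error $O(\delta^{1/2})$.

*Proof of Proposition 3.* *Construction of $\mathcal D$.* For $j\ge1$, put
$$
\zeta_j=2^{-j},\qquad M_j=\big\lceil\zeta_j^{-(N-1)/(N+1)}\big\rceil,\qquad t_j=\sqrt{\zeta_j/M_j},\qquad\chi_j=t_j\sum_{k\le M_j}\kappa_k^{-1/2}\xi_k'e_k,
$$
where the $\xi'_k$ are independent standard normal variables, independent of $\xi$. The function
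$$
Z_j(p)=\mathbb E\,\omega(p+\chi_j)-\omega(p)
$$
is continuous by (3.3) and nonnegative by Jensen's inequality. Define the Borel set
$$
\mathcal D=\Big\{p\in H:\sum_{j\ge1}\frac{Z_j(p)}{j^3\zeta_j}<\infty\Big\}.
$$

Fix $p\in H$ and $\sigma>0$. The variable $\sigma\xi+\chi_j$ has the same law as $\sigma\xi+\sum_{k\le M_j}\beta_k\xi_ke_k$, where
$$
0\le\beta_k=\sqrt{\sigma^2\sigma_k^2+t_j^2/\kappa_k}-\sigma\sigma_k\le\frac{t_j^2}{2\sigma\sigma_k\kappa_k}.
$$
By (3.3),
$$
\mathbb E\,Z_j(p+\sigma\xi)\le g_0\Big(\sum_{k\le M_j}\kappa_k^2\beta_k^2\Big)^{1/2}\le\frac{g_0t_j^2}{2\sigma}M_j\log(M_j+1)\le\frac{Cj\zeta_j}{\sigma} .
$$
The series defining $\mathcal D$ therefore has finite expectation at $p+\sigma\xi$. Hence $p+\sigma\xi\in\mathcal D$ almost surely.

*The growth estimate.* Let $u_d\in\mathcal D$, so that $Z_j(u_d)\le Cj^3\zeta_j$. Let $g_1,g_2\in F$ satisfy $\eta(g_i)\le\zeta_j$, and keep the notation of Lemma 3. By (3.1) and (3.2),
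$$
\omega(u_d+x)\ge\omega(u_d)-\zeta_j-\langle x,K\lambda_i\rangle\qquad\forall x\in H,\ i=1,2.
$$
Using this for $x$ with one index and for $-x$ with the other, we get
$$
|\langle x,K(\lambda_1-\lambda_2)\rangle|\le2\zeta_j+\omega(u_d+x)+\omega(u_d-x)-2\omega(u_d).
$$
For $x=\chi_j$, the inner product is a centred Gaussian variable with standard deviation $t_jW$, where
$$
W^2=\sum_{k\le M_j}\kappa_k\langle\lambda_1-\lambda_2,e_k\rangle^2 .
$$
Taking expectations gives $\sqrt{2/\pi}\,t_jW\le2\zeta_j+2Z_j(u_d)$. Thus
$$
W\le Cj^3\sqrt{\zeta_jM_j}\le Cj^3\zeta_j^{1/(N+1)} .
$$
The remaining modes are controlled by Lemma 3:
$$
X^2=\sum_{k\ge1}\kappa_k\langle\lambda_1-\lambda_2,e_k\rangle^2\le W^2+C\kappa_{M_j}(\zeta_j+X).
$$
By (A.1), this implies $X\le C(W+\kappa_{M_j}+\zeta_j)\le Cj^3\zeta_j^{1/(N+1)}$. Lemma 3 gives the same bound for $\|g_1-g_2\|^2$.

Two minimizers satisfy these bounds for every $j$, so they coincide. The stated estimate follows by taking $g_2=g^*$ and choosing $j$ with $\zeta_{j+1}<\zeta\le\zeta_j$. ∎
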